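\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Cp}{{\cal C}^{\perp}}

\begin{document}

\title{The Cost of Linearity in the Stronger Soft-Covering Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ random codebook fails to soft-cover with doubly-exponentially small probability. A random linear codebook fails far more often. We show that a single parity check accounts for these failures. Fix a finite field, the uniform input distribution, and $\eta>0$. For all but an $e^{-\Omega(n^2)}$ fraction of generator matrices, simultaneously for all cosets and all product channels, the relative entropy is at most $e^{\eta n}(\Theta+\beta)$. Here $\Theta$ is the i.i.d.\ random-coding bound, and $\beta$ is the largest squared correlation between the output and one parity check. Some coset always has relative entropy at least $\beta/2$. The main tool is a moment inequality for random subspaces with the optimal constant. In the range below the i.i.d.\ exponent, we deduce the exact exponent of the failure probability and, at all but one rate, the exact secrecy exponent of random coset codes against a type-constrained eavesdropper with finitely many states.
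\end{abstract}

\section{Claim}

Let $\F$ be the field with $q$ elements, and let $W$ be a channel from $\F^n$ to an arbitrary output space. Write $U$ for a uniform input, $V$ for the resulting output, and $Q$ for the distribution of $V$. Logarithms are natural.

A codebook soft-covers if a uniformly chosen codeword produces an output distribution close to $Q$. For memoryless channels, i.i.d.\ codebooks do this at every rate above the mutual information \cite{wyner}. Hayashi \cite{hayashi} bounded the expected relative entropy by an exponential, and his exponent is exact for the i.i.d.\ ensemble \cite{ptm}. Cuff \cite{cuff} showed that, for finite output alphabets, the probability of failure is doubly-exponentially small. One codebook therefore serves exponentially many channels, which is what secrecy requires when the eavesdropper picks her channel after seeing the code \cite{gcp1,gcp2}.

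Linear codebooks obey Hayashi's bound on average over cosets, but they do not obey Cuff's lemma. A parity check of weight one already appears with singly-exponential probability. In fact linear codes miss the semantic-security capacity of the binary wiretap channel II, which led Ruzomberka et al.\ \cite{ruz} to pseudolinear codes.

We ask what the failures of a linear codebook look like. An observer may be able to predict one parity check of the code. She might also combine exponentially many checks, each too faint to matter alone. We show that the second possibility gains her nothing on the exponential scale beyond the i.i.d.\ bound, even if she chooses the coset and the product channel after seeing the code.

The closest earlier result is the discrepancy theorem of Doron et al.\ \cite[Theorem~1.2]{doron}. They take a family ${\cal B}$ of sufficiently large sets whose Fourier coefficients decay exponentially in the Hamming weight. They show that a random linear code meets every set in the expected number of points, up to relative error $q^{-\Omega(n)}$, except with probability $q^{-\Omega(n)}+|{\cal B}|q^{-\Omega(n^2)}$. Thus a union bound at speed $n^2$ under Fourier decay is due to them. Our lemma assumes no Fourier decay, and it determines the exponent of the error whenever that exponent is worse than the i.i.d.\ one.

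We now fix the notation. Let $G$ be a uniformly random $k\times n$ matrix over $\F$, let $M=q^k$, and let $\Cp=\{\xi\in\F^n:G\xi=0\}$ be the set of parity checks. The coset through $x$ induces the distribution
\begin{align*}
P_x=\frac1M\sum_{m\in\F^k}W(\cdot\,|\,x+mG).
\end{align*}
With $d(\cdot,\cdot)$ denoting relative entropy, put
\begin{align*}
\Delta=\max_x d(P_x,Q),\qquad \bar\Delta=q^{-n}\sum_x d(P_x,Q).
\end{align*}
Fix a nontrivial additive character $\chi$ of $\F$, and write $\chi_\xi(u)=\chi(\xi\cdot u)$. Let $L(u,v)\in[0,q^n]$ be the density of $W(\cdot|u)$ with respect to $Q$. Define
\begin{align*}
w(\xi)=\E\big|\E[\chi_\xi(U)|V]\big|^2,\qquad
\beta=\max_{\xi\in\Cp\setminus\{0\}}w(\xi),\qquad
\theta=\E\min\Big\{1,\frac{L(U,V)}M\Big\}.
\end{align*}
An empty maximum is zero. Of these three quantities, only $\beta$ depends on $G$.

For a product channel $W_1\times\dots\times W_n$ with single-letter densities $L_i$, let
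\begin{align*}
\rho_i(a)=\E\big|\E[\chi(aU_i)|V_i]\big|^2,\qquad g_i(\lambda)=\E\,L_i(U_i,V_i)^\lambda .
\end{align*}
Then
\begin{align*}
w(\xi)=\prod_i\rho_i(\xi_i),\qquad
\theta\le\Theta\triangleq\min_{0\le\lambda\le1}M^{-\lambda}\prod_i g_i(\lambda).
\end{align*}
If all letters use the same channel and $\frac kn\log q\to R$, then $\Theta=e^{-nE(R)+o(n)}$, where
\begin{align}
E(R)=\max_{0\le\lambda\le1}\big(\lambda R-\log g(\lambda)\big) \label{ER}
\end{align}
is the exponent of \cite{hayashi,ptm}.

\begin{lemma}[Linear soft covering]\label{main}
Let $n\ge2$, $1\le k\le n$ and $s\ge1$ be integers.

(a) For every channel and every $G$,
\begin{align*}
\Delta\ge\bar\Delta\ge\max\big\{\beta/2,\ e^{-1}\,\Pp(L(U,V)\ge eM)\big\}.
\end{align*}

(b) For every channel,
\begin{align*}
\Pp\Big(\Delta>110\,(1+n\log q)\,q^{2s}(\theta+\beta)\Big)\le20\,q^{\,n-s^2}.
\end{align*}

(c) There is a constant $c$, depending only on $q$, such that with probability at least $1-n^{cn}q^{-s^2}$ the bound
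\begin{align*}
\Delta\le c\,n\,q^{2s}(\Theta+\beta)
\end{align*}
holds simultaneously for all product channels, whatever their output spaces.
\end{lemma}

For fixed $q$, take $s$ to be a large multiple of $\sqrt{n\log n}$. Then almost every linear code satisfies
\begin{align}
\beta/2\le\bar\Delta\le\Delta\le e^{O(\sqrt{n\log n})}(\Theta+\beta)\quad\text{for every product channel.} \label{sandwich}
\end{align}
With $s=\lfloor\eta n/(4\log q)\rfloor$ and $n$ large, the factor is at most $e^{\eta n}$ and the exceptional probability is $e^{-\Omega(n^2)}$.

The proof needs a replacement for the Chernoff bound used in \cite{cuff}. Let $f$ map $\F^n$ to $\mathbb C$ or to the complex Hilbert space $L^2(Q)$. Write $\E_u$ for a uniform average, and set
\begin{align*}
\hat f(\xi)=\E_uf(u)\overline{\chi_\xi(u)},\quad
\|f\|_2^2=\E_u\|f(u)\|^2=\sum_\xi\|\hat f(\xi)\|^2 .
\end{align*}
Let $\|f\|_\infty$ and $\|\hat f\|_\infty$ be the largest norms of the values of $f$ and $\hat f$. The average of $f$ over a coset is
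\begin{align}
A_xf\triangleq\frac1M\sum_mf(x+mG)=\sum_{\xi\in\Cp}\hat f(\xi)\chi_\xi(x). \label{poisson}
\end{align}

\begin{lemma}\label{moment}
Suppose that $\sigma>0$ and
\begin{align*}
\|f\|_\infty\le M\sigma,\qquad\|f\|_2\le\sqrt M\sigma,\qquad\|\hat f\|_\infty\le\sigma .
\end{align*}
Let $N_q(t)$ be the number of subspaces of $\F^t$. For every $x$, every even $t\ge2$, and every integer $s\ge1$,
\begin{align*}
\E\|A_xf\|^t\le N_q(t)\,\sigma^t,\qquad
\Pp\big(\|A_xf\|\ge q^s\sigma\big)\le8q^{-s^2}.
\end{align*}
As bounds valid for all $k$ and $n$, the first is optimal and the second is optimal up to the factor $8$.
\end{lemma}

For scalar $f$, and with a constant $q^{O(t^2)}$, this is essentially the degree-one case of global hypercontractivity on spaces of linear maps \cite{ellis}, \cite[Theorem~1.13]{evra}. The proof below is direct and finds the best constant. Its use of Cauchy--Schwarz on two disjoint information sets is familiar from work on leakage resilience \cite{bdir}.

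\begin{proof}[Proof of Lemma~\ref{moment}]
By translating and scaling, assume $x=0$ and $\sigma=1$. Regard scalars as constant functions in $L^2(Q)$. Let $f_i=f$ for odd $i$ and $f_i=\bar f$ for even $i$. Each $f_i$ satisfies the three hypotheses. The form $\Phi(h_1,\dots,h_t)=\prod_{j\le t/2}\int h_{2j-1}h_{2j}\,dQ$ is multilinear and satisfies $|\Phi|\le\prod_i\|h_i\|$. We have
\begin{align*}
\E\|A_0f\|^t=M^{-t}\sum_{m_1,\dots,m_t}\E\,\Phi\big(f_1(m_1G),\dots,f_t(m_tG)\big).
\end{align*}
Group the terms by the column space $Y\subseteq\F^t$ of the $t\times k$ matrix with rows $m_i$. At most $M^{\dim Y}$ terms belong to $Y$. For each of them, the matrix with rows $X_i=m_iG$ has independent columns, each uniform on $Y$. It therefore suffices to prove
\begin{align}
\big|\E\,\Phi(f_1(X_1),\dots,f_t(X_t))\big|\le M^{t-\dim Y}. \label{oneY}
\end{align}

For $B\subseteq\{1,\dots,t\}$, let $r(B)$ be the dimension of the projection of $Y$ onto the coordinates in $B$. This is the rank function of a matroid. Its bases are the information sets of $Y$, meaning the coordinate sets onto which $Y$ projects bijectively. We use Edmonds' theorem \cite{edmonds}: a matroid with ground set $S$ and rank function $r$ has two disjoint bases if and only if
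\begin{align}
|S\setminus B|\ge2\big(r(S)-r(B)\big)\quad\text{for all }B\subseteq S. \label{edm}
\end{align}
Choose $S\subseteq\{1,\dots,t\}$ to maximize $|S|-2r(S)$, and let $J$ be its complement. We estimate the factors in $S$ directly and the factors in $J$ on the Fourier side.

Maximality gives \eqref{edm}, so $S$ contains two disjoint independent sets of size $r(S)$. Within either set the rows $X_i$ are independent and uniform. Bound the other factors by $M$, and apply Cauchy--Schwarz to the two sets. This gives
\begin{align}
\E\prod_{i\in S}\|f_i(X_i)\|\le M^{|S|-2r(S)}\big(\sqrt M\big)^{2r(S)}=M^{|S|-r(S)}. \label{primal}
\end{align}

Next let $Y'=\{y_J:y\in Y,\ y_S=0\}$, and let $Z\subseteq\F^J$ be its dual code. The rank functions of $Y'$ and $Z$ satisfy, for $B\subseteq J$,
\begin{align*}
r'(B)=r(S\cup B)-r(S),\qquad r^*(J)-r^*(J\setminus B)=|B|-r'(B).
\end{align*}
Maximality of $S$ gives $|B|\le2r'(B)$. This is condition \eqref{edm} for $r^*$, so $Z$ has two disjoint information sets.

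Given the rows in $S$, the columns of the remaining submatrix are independent and uniform on cosets of $Y'$. Expand $f_j$ in characters for each $j\in J$. A term indexed by $(\xi_j)_{j\in J}$ has conditional mean zero unless every column of the matrix with rows $\xi_j$ lies in $Z$. The conditional mean of $\Phi$ is thus bounded in modulus by $\prod_{i\in S}\|f_i(X_i)\|$ times
\begin{align}
\sum_{(\xi_j):\text{ columns in }Z}\ \prod_{j\in J}\|\hat f_j(\xi_j)\|\le M^{\dim Z}=M^{|J|-\dim Y+r(S)}. \label{dual}
\end{align}
Here the factors outside the two information sets were bounded by $1$, and the rest by Cauchy--Schwarz and Parseval. Multiplying \eqref{primal} and \eqref{dual} proves \eqref{oneY}.

The number of $j$-dimensional subspaces of $\F^t$ is at most $q^{j(t-j)}\prod_{i\ge1}(1-2^{-i})^{-1}\le3.5\,q^{j(t-j)}$. Hence $N_q(2s)\le3.5\,q^{s^2}\sum_{i\in\mathbb Z}2^{-i^2}\le8q^{s^2}$. Markov's inequality with $t=2s$ gives the tail bound.

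For optimality, take $f(u)=M\,\mathbf 1\{u_1=\dots=u_k=0\}$ and $\sigma=1$. Then $A_0f$ is the size of the kernel of a uniform $k\times k$ matrix. Its $t$-th moment is $\sum_Y\prod_{0\le i<\dim Y}(1-q^{i-k})$, which has the well-known limit $N_q(t)$ as $k\to\infty$. For $s\le k$, choose a subspace of dimension $k-s$ containing the first $k-s$ rows. With probability $q^{-s^2}$ the last $s$ rows also lie in it, and then $A_0f\ge q^s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{main}]
Regard $u\mapsto L(u,\cdot)$ as a function with values in $L^2(Q)$. Then $\hat L(0)=1$ and $\|\hat L(\xi)\|^2=w(\xi)$. The density of $P_x$ with respect to $Q$ is $D_x=A_xL$, and
\begin{align*}
d(P_x,Q)=\int\phi(D_x)\,dQ,\qquad\phi(D)=D\log D-D+1\ge0.
\end{align*}

\emph{Part (a).} For each $v$, the function $x\mapsto D_x(v)$ is a probability density with respect to the uniform distribution. By \eqref{poisson}, its Fourier coefficient at a nonzero $\xi\in\Cp$ is $\hat L(\xi)(v)$. Pinsker's inequality gives
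\begin{align*}
\E_x\phi(D_x(v))\ge\tfrac12\big(\E_x|D_x(v)-1|\big)^2\ge\tfrac12|\hat L(\xi)(v)|^2 .
\end{align*}
Integrating over $v$ shows that $\bar\Delta\ge\beta/2$.

The other bound is the usual converse for privacy amplification (see \cite{lyh}). We have $\phi(D)\ge D/e$ for $D\ge e$. Also, $D_x$ is constant on cosets, and $D_x\ge L(x,\cdot)/M$. Therefore
\begin{align*}
e\bar\Delta\ge\E_x\int D_x\mathbf 1\{D_x\ge e\}\,dQ=\E_x\int L(x,\cdot)\mathbf 1\{D_x\ge e\}\,dQ\ge\Pp(L(U,V)\ge eM).
\end{align*}

\emph{Part (b).} By convexity of $y^2/(y+M)$,
\begin{align}
\theta\ge\E_u\int\frac{L^2}{L+M}\,dQ\ge\frac1{1+M}\ge\frac1{2M}. \label{floor}
\end{align}
As in \cite{cuff}, we separate a typical part from an atypical part. Put $L_1=L\,\mathbf 1\{L\le M\}$ and $L_2=L-L_1$. Then
\begin{align}
\|L_1\|_\infty^2\le M,\qquad\|L_1\|_2^2\le M\theta. \label{norms}
\end{align}
The function $b(u)=\int L_2(u,\cdot)\,dQ$ takes values in $[0,1]$, and its mean is $\Pp(L(U,V)>M)\le\theta$. Pointwise in $v$ we have $|\hat L_2(\xi)|\le\hat L_2(0)\le1$. Hence $\|\hat L_2(\xi)\|^2\le\int\hat L_2(0)\,dQ\le\theta$, and
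\begin{align}
\big|\,\|\hat L_1(\xi)\|-\sqrt{w(\xi)}\,\big|\le\sqrt\theta. \label{close}
\end{align}

We split the typical part once more, by the size of its Fourier coefficients:
\begin{align*}
\Lambda=\{\xi\ne0:\|\hat L_1(\xi)\|^2>\theta\},\qquad
f=L_1-\hat L_1(0)-\sum_{\xi\in\Lambda}\hat L_1(\xi)\chi_\xi .
\end{align*}
By \eqref{norms} and Parseval, $|\Lambda|\le M$ and $\sum_{\xi\in\Lambda}\|\hat L_1(\xi)\|\le M\sqrt\theta$. Using \eqref{floor}, we can apply Lemma~\ref{moment} to three functions.
\begin{itemize}
\item For $f$ we may take $\sigma=4\sqrt\theta$. Indeed $\|\hat f\|_\infty\le\sqrt\theta$, $\|f\|_2\le\sqrt{M\theta}$, and $\|f\|_\infty\le2\sqrt M+M\sqrt\theta\le4M\sqrt\theta$.
\item For $b$ we may take $\sigma=2\theta$, since $\|b\|_\infty\le1$, $\|b\|_2\le\sqrt\theta$, and $\|\hat b\|_\infty\le\theta$.
\item For $\sum_{\xi\in\Lambda}\chi_\xi$ we may take $\sigma=1$. Its image under $A_0$ is $|\Lambda\cap\Cp|$.
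\end{itemize}
So, except with probability $8(2q^n+1)q^{-s^2}\le20q^{n-s^2}$, the following hold for every $x$:
\begin{align*}
\|A_xf\|\le4q^s\sqrt\theta,\qquad A_xb\le2q^s\theta,\qquad|\Lambda\cap\Cp|\le q^s .
\end{align*}

Assume that they hold. Write $D_x-1=y_1+y_2$, where $y_j=A_xL_j-\hat L_j(0)$. By \eqref{poisson} and \eqref{close},
\begin{align*}
\|y_1\|\le4q^s\sqrt\theta+q^s\big(\sqrt\beta+\sqrt\theta\big),
\end{align*}
so $\|y_1\|^2\le26q^{2s}(\theta+\beta)$. Moreover $\int|y_2|\,dQ\le A_xb+\theta\le3q^s\theta$.

Put $K=1+n\log q$. We have $\phi(D)\le(D-1)^2$ for all $D\ge0$, and $\phi(D)\le(D-1)\log D$ for $D\ge1$. Since $D_x\le q^n$,
\begin{align*}
\phi(D_x)\le K\min\{|y_1+y_2|,\,|y_1+y_2|^2\}\le K\big(4y_1^2+2|y_2|\big).
\end{align*}
Integrating gives $d(P_x,Q)\le110Kq^{2s}(\theta+\beta)$.

\emph{Part (c).} We reduce to $n^{O(1)}$ channels per letter. Implied constants depend only on $q$. The first step is a channel upgrading argument, as in \cite{tv}.

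For a single letter, let $\mu_v$ be the posterior distribution of the input given the output $v$, and write $\tilde\mu(a)=\sum_u\mu(u)\chi(au)$. Then
\begin{align}
\rho(a)=\E|\tilde\mu_V(a)|^2\in[0,1],\qquad g(\lambda)=q^\lambda\,\E\sum_u\mu_V(u)^{1+\lambda}\in[1,q]. \label{post}
\end{align}
Conversely, let $\nu$ be a finitely supported distribution on the probability simplex of $\F$ whose mean is uniform. It defines a channel $W_\nu(z|u)=q\,\nu(z)z(u)$ whose posterior has distribution $\nu$. The channel $W_\nu$ and its quantities \eqref{post} are linear in $\nu$.

Put $\tau=q^{-2n}$. Let $\Gamma$ consist of the numbers $(1+1/n)^{-j}$, $j\ge0$, down to the first one that is at most $\tau$. Thus $|\Gamma|=O(n^2)$. Divide the simplex into cells by confining each of the linear functionals $\mu(u)$, $\operatorname{Re}\tilde\mu(a)$, $\operatorname{Im}\tilde\mu(a)$ to a closed interval between consecutive points of $\Gamma\cup(-\Gamma)$. There are $n^{O(1)}$ cells, each a polytope with $O(1)$ vertices. Let ${\cal Z}$ be the set of all these vertices. If $\mu$ and $z$ share a cell and $\ell$ is one of the functionals, then
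\begin{align}
|\ell(z)|^p\le(1+1/n)^2|\ell(\mu)|^p+\tau\qquad(1\le p\le2). \label{cell}
\end{align}

Given the output $V$ of a single-letter channel, draw a vertex $Z$ of a cell containing $\mu_V$ in such a way that $\E[Z|V]=\mu_V$. Then draw $U$ from the distribution $Z$. The pair $(U,V)$ has its original distribution, and $U-Z-V$ is a Markov chain. So the channel is a degraded version of $W_\nu$, where $\nu$ is the distribution of $Z$.

Fix $\lambda\in\{0,1/n,\dots,1\}$. Round the values $\rho(a)$ and $g(\lambda)/q$ of $W_\nu$ up to $\Gamma$. Consider the polytope of distributions on ${\cal Z}$ that have uniform mean and obey these rounded values as upper bounds. It contains $\nu$. It is defined by nonnegativity and $O(1)$ further linear constraints. Each vertex therefore has support of size $O(1)$ and is determined by its support and its tight constraints, so there are $n^{O(1)}$ vertices. Only $n^{O(1)}$ such polytopes arise as $\lambda$ and the channel vary. Let ${\cal N}$ be the set of channels given by all their vertices, so that $|{\cal N}|=n^{O(1)}$.

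By \eqref{post} and \eqref{cell}, for each such $\lambda$ every single-letter channel is a degraded version of a convex combination of channels in ${\cal N}$ whose parameters satisfy
\begin{align}
\rho'(a)\le(1+O(1/n))\big(\rho(a)+O(\tau)\big),\qquad g'(\lambda)\le(1+O(1/n))\,g(\lambda). \label{net}
\end{align}

Apply part (b) to all $|{\cal N}|^n$ products of channels in ${\cal N}$. The total failure probability is at most $n^{O(n)}q^{-s^2}$. Now take any product channel, and round the $\lambda$ attaining $\Theta$ down to a multiple of $1/n$. Each $g_i$ is nondecreasing, so this costs at most a factor $M^{1/n}\le q$. By data processing and joint convexity of relative entropy, $\Delta$ is at most its largest value over products of channels in ${\cal N}$ that satisfy \eqref{net} letter by letter. Each such product has $\theta'=O(\Theta)$ and $\beta'=O(\beta+n\tau)$. Since $n\tau\le q^{-n}\le\Theta$, part (c) follows.
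\end{proof}

Note: The uniform input is less restrictive than it appears. Composing each letter of the channel with a map from $\F$ to another input alphabet covers every input distribution whose probabilities are multiples of $1/q$. The function $g$ is then that of the original channel and input distribution.

We can now state exactly what replaces the doubly-exponential bound of \cite{cuff}. Let $d^\perp$ be the least weight of a nonzero word of $\Cp$.

\begin{corollary}\label{fail}
Fix $q$ and a stationary memoryless channel with mutual information $I>0$ per letter under the uniform input. Let $\frac kn\log q\to R\in(I,\log q)$ and $0<\gamma<E(R)$. Put
\begin{align*}
H_\gamma=\max\Big\{H(A):\ \E\log\frac1{\rho(A)}\le\gamma\Big\},
\end{align*}
where $A$ ranges over random elements of $\F$. Then
\begin{align}
\lim_{n\to\infty}-\frac1n\log\Pp\big(\Delta>e^{-\gamma n}\big)=R-H_\gamma\ge E(R)-\gamma. \label{failexp}
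\end{align}
Suppose also that $\rho_*=\max_{a\ne0}\rho(a)<1$. For all sufficiently small $\delta>0$, if $\gamma<\delta\log(1/\rho_*)$ then $\Pp(\Delta>e^{-\gamma n}\mid d^\perp\ge\delta n)$ lies between $e^{-O(n^2)}$ and $e^{-\Omega(n^2)}$.
\end{corollary}

\begin{proof}
Since $I>0$, we have $\rho(a)>0$ for some $a\ne0$. So $H_\gamma$ is positive and concave, hence continuous, for $\gamma>0$. By the method of types, the number $N$ of nonzero $\xi$ with $w(\xi)\ge e^{-\gamma n}$ is $e^{nH_\gamma+o(n)}$. For large $n$, \eqref{close} shows that each such $\xi$ has $\|\hat L_1(\xi)\|^2\ge e^{-\gamma n}/4$. Then \eqref{norms} gives $N\le4M\theta e^{\gamma n}$, which is the inequality in \eqref{failexp}.

Each nonzero $\xi$ lies in $\Cp$ with probability $1/M$, and these events are pairwise independent for nonproportional vectors. The first and second moment bounds give
\begin{align*}
\frac N{N+(q-1)M}\le\Pp\big(\beta\ge e^{-\gamma n}\big)\le\frac NM .
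\end{align*}
For small $\eta>0$ and large $n$, Lemma~\ref{main}(a) and (b) with $s=\lfloor\eta n/(4\log q)\rfloor$ give
\begin{align*}
\Pp\big(\beta\ge e^{-(\gamma-\eta)n}\big)\le\Pp\big(\Delta>e^{-\gamma n}\big)\le\Pp\big(\beta\ge e^{-(\gamma+\eta)n}\big)+e^{-\Omega(n^2)}.
\end{align*}
Letting $\eta\to0$ proves the limit.

For small $\delta$, the event $d^\perp\ge\delta n$ has probability tending to one. On it, $\beta\le\rho_*^{\delta n}$, so Lemma~\ref{main}(b) gives the conditional upper bound. For the lower bound, the Gilbert--Varshamov argument supplies, for small $\delta$, a matrix with $d^\perp\ge\delta n$ whose row space has at most $e^{nI/2}$ elements. Since $\bar\Delta$ is the mutual information between $V$ and the coset of $U$, this matrix has $\bar\Delta\ge nI-nI/2$. It is drawn with probability $q^{-kn}$.
\end{proof}

\section{Applications}

Lemma~\ref{main} lets an adversary choose the channel after seeing a linear code. The only thing left to compute is how well she can predict one word of $\Cp$, and for a product channel this is a single-letter problem. We work it out in three settings.

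\subsection{Semantic Security}

In coset coding, the message selects a coset and the transmitter sends a uniform element of it. Semantic security is measured by the largest mutual information between the message and $V$ over all message distributions \cite{btv}. This quantity is at most $\Delta$, whichever cosets are used. If all cosets are used, as with a noiseless main channel, it is at least $\bar\Delta$, which is the leakage for a uniform message. In that case \eqref{sandwich} bounds both measures of leakage from both sides. No message is expurgated, so the code stays linear.

For binary inputs and an unconstrained choice of states, linear codes retain the random-coding exponent. Let $h$ be the binary entropy function, with inverse $h^{-1}$ taking values in $[0,1/2]$.

\begin{corollary}
Let $q=2$ and $\frac kn\log2\to R\in(0,\log2)$. Let ${\cal W}$ be any family of binary-input channels, finite or not, for which
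\begin{align*}
E^*=\sup_{0\le\lambda\le1}\ \inf_{W\in{\cal W}}\big(\lambda R-\log g_W(\lambda)\big)>0 .
\end{align*}
With probability tending to one, $\Delta\le e^{-nE^*+o(n)}$ uniformly over all choices of $W_1,\dots,W_n\in{\cal W}$.
\end{corollary}

\begin{proof}
The required bound on $\Theta$ is immediate. Take $W\in{\cal W}$ with $\rho_W(1)>0$. Its exponent \eqref{ER} is at least $E^*$, so \eqref{failexp} gives $H_\gamma<R$ for all $0<\gamma<E^*$. A Bernoulli variable with parameter $h^{-1}(R)$ therefore violates the constraint defining $H_\gamma$. Hence
\begin{align*}
h^{-1}(R)\log\frac1{\rho_W(1)}\ge E^* .
\end{align*}
With probability tending to one, $d^\perp\ge nh^{-1}(R)-o(n)$. Then $\beta\le e^{-nE^*+o(n)}$ for every choice of channels, and \eqref{sandwich} applies.
\end{proof}

\subsection{Wiretap Channel II}

A constraint on the states changes the answer, because the eavesdropper can spend her good observations on the support of a parity check. Following \cite{gcp2}, let her choose any sequence of type $\pi$ from a finite set of channels $W_j$. Take $\pi$ rational, and take $n$ such that $n\pi$ is integral. Define
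\begin{align*}
\Psi(\lambda)&=\sum_j\pi(j)\log g_j(\lambda),\qquad E_\pi(R)=\max_{0\le\lambda\le1}\big(\lambda R-\Psi(\lambda)\big),\\
B_\pi(R)&=\min\Big\{\E\log\frac1{\rho_S(A)}:\ S\sim\pi,\ H(A)\ge R\Big\}.
\end{align*}
The minimum is over joint distributions of a state $S$ and an element $A$ of $\F$. The function $B_\pi$ is convex and nondecreasing. It is finite up to some rate $R_\infty$ and infinite beyond it.

\begin{corollary}\label{type}
Fix $q$, and let $\frac kn\log q\to R$, where $\Psi'(0)<R<\log q$ and $R\ne R_\infty$. Let $e^{-n\gamma_n}$ be the largest value of $\Delta$ over state sequences of type $\pi$. Then, in probability,
\begin{align*}
\min\{\gamma_n,E_\pi(R)\}\longrightarrow\min\{B_\pi(R),E_\pi(R)\}.
\end{align*}
If $B_\pi(R)<E_\pi(R)$, or if $R<\Psi'(1)$, then $\gamma_n$ itself converges to this limit. The same statements hold for $\bar\Delta$.
\end{corollary}

\begin{proof}
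Fix $\eta>0$. With probability tending to one, $\Cp$ has no nonzero word of empirical entropy at most $R-\eta$, and it has a word of every type with entropy at least $R+\eta$. These standard facts (compare \cite{bf}) follow from the moment bounds used in Corollary~\ref{fail}, because there are only polynomially many types.

Given a word $\xi$, the eavesdropper can realize any joint type whose marginals are $\pi$ and the type of $\xi$. The largest value $\beta^*$ of $\beta$ over state sequences therefore satisfies
\begin{align*}
B_\pi(R-\eta)\le-\tfrac1n\log\beta^*\le B_\pi(R+2\eta)+o(1).
\end{align*}
For the right inequality, round an optimal distribution to a joint type with the same state marginal and no larger support. Since $R\ne R_\infty$, letting $\eta\to0$ shows that $-\frac1n\log\beta^*\to B_\pi(R)$. Every admissible state sequence has $\Theta=e^{-nE_\pi(R)+o(n)}$. Now \eqref{sandwich} gives the first limit, and with it the case $B_\pi(R)<E_\pi(R)$.

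If $\Psi'(0)<R<\Psi'(1)$, Cram\'er's theorem gives $\Pp(L(U,V)\ge eM)=e^{-nE_\pi(R)+o(n)}$. Lemma~\ref{main}(a) then shows that $\gamma_n\le E_\pi(R)+o(1)$.
\end{proof}

In the remaining case, where $B_\pi(R)\ge E_\pi(R)$ and $R\ge\Psi'(1)$, random linear codes achieve at least $E_\pi(R)$. We do not determine whether they exceed it.

As an example, let $q=2$. Suppose the eavesdropper selects a fraction $\alpha\le1/2$ of the positions and sees them through a binary symmetric channel with crossover probability $\epsilon<1/2$. Then $\rho(1)=(1-2\epsilon)^2$ at the selected positions and $\rho(1)=0$ elsewhere. For $\alpha\log2<R<h(\alpha)$,
\begin{align*}
B_\pi(R)=2h^{-1}(R)\log\frac1{1-2\epsilon},\qquad E_\pi(R)\ge R-\alpha\log2 .
\end{align*}
For all small $\epsilon$, the secrecy exponent of a random coset code is therefore exactly $B_\pi(R)$, which is about $4\epsilon\,h^{-1}(R)$. The i.i.d.\ exponent stays bounded away from zero. The case $\epsilon=0$ is the channel of Ozarow and Wyner \cite{ow}, where linear codes are known to fall short \cite{ruz}. The formula shows how quickly they recover as noise is added.

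\subsection{Local Leakage from Secret Shares}

In a linear secret-sharing scheme, the vector of shares is uniform on a coset determined by the secret. In the local leakage model \cite{bdir}, the adversary picks a function $\F\to\{1,\dots,\ell\}$ for each share and learns its value. Lemma~\ref{main}(b) has absolute constants, so it applies to this model even when the field grows.

Let $\rho_{q,\ell}$ be the largest value of $\rho(1)$ over such functions.

\begin{corollary}
Fix $\ell\ge2$, and let $q>\ell$ be a prime with $q=o(n/\log n)$. With probability tending to one, the largest value $\Delta^*$ of $\Delta$ over all choices of leakage functions satisfies
\begin{align*}
\tfrac12\rho_{q,\ell}^{\,d^\perp}\le\Delta^*\le e^{o(n)}\big(\ell^nq^{-k}+\rho_{q,\ell}^{\,d^\perp}\big).
\end{align*}
If $k\ge rn$ and $q^r\ge(1+\eta)\ell$ for fixed $r,\eta>0$, then $\Delta^*\le e^{-\Omega(n)}$ with probability tending to one.
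\end{corollary}

\begin{proof}
There are $\ell^{qn}$ channels, and each has $\theta\le\E L(U,V)/M\le\ell^nq^{-k}$. By rescaling the argument of a leakage function, the largest value of $\rho(a)$ is $\rho_{q,\ell}$ for every $a\ne0$. So the largest value of $\beta$ is $\rho_{q,\ell}^{\,d^\perp}$. Take the least $s$ with $q^{s^2}\ge\ell^{qn}q^{2n}$. Then $s\log q=O(\sqrt{nq\log q})=o(n)$. Lemma~\ref{main}(a), (b) and a union bound give the first claim.

For the second, note that $1-\rho(1)$ is the mean-square error of approximating a uniform $q$-th root of unity by one of $\ell$ points. It is positive because $q>\ell$. A disc of radius $1/(2\ell)$ holds at most $1+q/(4\ell)$ roots, so the error is at least $1/(8\ell^2)$ when $q\ge4\ell$. Thus $\rho_{q,\ell}$ is bounded away from one. Finally, $\Pp(d^\perp\le\delta n)\le e^{nh(\delta)}q^{(\delta-r)n}$, which tends to zero for small $\delta$.
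\end{proof}

Doron et al.\ \cite{doron} proved that ramp schemes from random linear codes resist local leakage at every positive rate, over sufficiently large prime fields of size up to $n^{1/5-o(1)}$. The corollary extends the field size to $o(n/\log n)$. It also identifies the exponent of $\Delta^*$ whenever $\ell^nq^{-k}\le\rho_{q,\ell}^{\,d^\perp}$.

\end{document}
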